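# One Base at a Time: A Short Proof for File Retrieval with MDS Codes in DNA Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abraham, Gabrys, and Yaakobi computed the expected number of uniform, noiseless reads needed to retrieve one of $m$ files from a DNA pool. They treated both a separate MDS code for each file and one systematic MDS code for all files, and concluded that for $m=2$ the first scheme is never worse in expectation. This note derives both formulas and the comparison from one short lemma, in which every read is charged to the lowest-numbered requested strand that is still missing. The two expectations become sums of the same shape, so the comparison holds term by term, for every $m$, and the cases of equality can be read off. The lemma also gives the formula for retrieving several files under the global code.

## I. Introduction

A DNA storage system keeps data in an unordered pool of short strands, and a sequencer reads the pool by sampling from it. The cost of retrieval therefore depends on how many samples are drawn before the requested data can be decoded. Bar-Lev, Sabary, Gabrys, and Yaakobi [1] formulated the task of reducing this number by coding as the *coverage depth problem*.

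Abraham, Gabrys, and Yaakobi [2] considered a pool of $mn$ strands that encodes $m$ files of $k$ strands each. Their main result, as we use the term here, has three parts:

- the exact expectation for one file under the *local* MDS scheme [2, Thm. 1];
- the exact expectation for any number of files under the *global* systematic MDS scheme [2, Thms. 2 and 6];
- the inequality between the two schemes when one of two files is requested [2, Lemma 2].

We prove all three for the full range of parameters. The remaining topics of [2] (partial MDS codes, lower bounds, and several files under the local scheme) are not treated here.

The problem is a variant of the coupon collector's problem. The usual analysis sorts the reads by the *number* of distinct strands collected so far. We sort them by *which requested strand is being waited for*. The expected size of each class is then the pool size times a single probability about a random permutation. For one file, the two expectations come out as

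$$
\underbrace{mn\sum_{j=1}^{k}\frac1j\prod_{i=0}^{j-1}\frac{k-i}{n-i}}_{\text{local}}
\qquad\text{and}\qquad
\underbrace{mn\sum_{j=1}^{k}\frac1j\prod_{i=0}^{j-1}\frac{mk-i}{mn-i}}_{\text{global}},
$$

and each factor on the left is at most the matching factor on the right.

Section II fixes the model and reviews the earlier proofs. Section III proves the lemma and applies it to a single file. Section IV compares the schemes, and Section V handles several files.

## II. Definitions, Problem Statement, Related Work

### A. Definitions

Write $[n]=\{1,\dots,n\}$ and $H_n=\sum_{i=1}^n 1/i$. Empty sums are $0$, empty products are $1$, and $\binom uv=0$ for $0\le u<v$.

Let $m\ge1$, $1\le k\le n$, and $N=mn$. A strand is an element of a finite field. A linear $[mn,mk]$ code $\mathcal C$, with a fixed encoder, maps $m$ files of $k$ strands each to $N$ stored strands, which we identify with their indices. The reads $Y_1,Y_2,\dots$ are independent and uniform on $[N]$, and each reveals the index and content of a strand without error.

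A code of dimension $c$ is *MDS* if every $c$ columns of its generator matrix are linearly independent. We study two schemes, over any field for which the codes exist.

- The **local scheme** $\mathcal C_1$ encodes each file separately with an $[n,k]$ MDS code.
- The **global scheme** $\mathcal C_2$ encodes all files together with a systematic $[mn,mk]$ MDS code.

### B. Problem Statement

For $F\subseteq[m]$, let $\nu_{(m,F)}(\mathcal C)$ be the number of reads after which the files in $F$ are first determined. In the notation of [2],

$$
T_{\max}^{\mathcal C}(a)=\max_{F\subseteq[m],\,|F|=a}\mathbb E[\nu_{(m,F)}(\mathcal C)],
\qquad
T(n,k;m,a)=\min_{\mathcal C}T_{\max}^{\mathcal C}(a).
$$

Every value of $T_{\max}^{\mathcal C}(a)$ found below is thus also an upper bound on $T(n,k;m,a)$.

**Problem 1.** Determine $T_{\max}^{\mathcal C_1}(1)$ and $T_{\max}^{\mathcal C_2}(a)$, and decide which is smaller when $a=1$.

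### C. Previous Results

Requests for one strand and for all strands of a systematic MDS code were solved in [1]. For files, [2] describes the global scheme by a Markov chain, sums over two families of absorbing states, and simplifies the result in an appendix. A second appendix treats the comparison for $m=2$ by manipulating harmonic sums.

The simplest later approach that we know is due to Gruica, Bar-Lev, Ravagnani, and Yaakobi [3, Lemma 1 and Remark 2], who credit its multi-strand version to Bertuzzo. If $\alpha(s)$ counts the sets of $s$ strands that determine the request, then the expectation is

$$
NH_N-\sum_{s=1}^{N-1}\frac{\alpha(s)}{\binom{N-1}{s}}. \tag{1}
$$

Bar-Lev [4] and Gruica, Petrillo, and Zullo [5] evaluate (1) for systematic MDS codes. The proofs of (1) in [3] and [5] use inclusion–exclusion and an alternating binomial identity.

The closest work is [4], which also uses subset counting to simplify the comparison and extend it to two files of unequal sizes. We therefore do not claim the comparison beyond $m=2$ as a new result. The full text of [4] was not available to us, and this description rests on the account in [5] and our recollection of its abstract.

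Formula (1) does not allow the schemes to be compared term by term. Suppose $m\ge2$ and $k<n$. At $s=k$, the local scheme has $\binom nk$ recovering sets and the global scheme has one. At $s=mk$, every set recovers the file in the global scheme, while some sets fail in the local one. Terms of opposite signs must then be weighed against each other. The decomposition below removes that step, and it needs no Markov chain, geometric waiting times, or inclusion–exclusion.

Its ingredients are classical. Equation (2) below is the argument behind Wald's identity [6], and the factor $1/j$ is the probability of a record at position $j$ of a random permutation. A related double count for single-strand requests appears in [3, Thm. 1]. We have not seen Lemma 1 stated before. None of the cited results is assumed in the proofs.

## III. Random Access Expectation for a Single File ($a=1$)

### A. Charging the Reads

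Both schemes follow one stopping rule. Let $1\le d\le c\le b\le N$. Fix a block $B$ of $b$ strands in the pool, mark $d$ of them, and relabel the marked strands as $1,\dots,d$. The **$(b,c,d)$ collector** reads from the whole pool until it has seen either all marked strands or $c$ distinct strands of $B$. Put

$$
p_j=\frac{\binom cj}{\binom bj}=\prod_{i=0}^{j-1}\frac{c-i}{b-i},
\qquad
S(b,c,d)=\sum_{j=1}^{d}\frac{p_j}{j}.
$$

**Lemma 1.** The $(b,c,d)$ collector makes $N\cdot S(b,c,d)$ reads in expectation.

*Proof.* Just before each of the collector's reads, some marked strand is still unseen. Charge the read to the smallest such strand. Let $A_{t,j}$ be the event that read $t$ is made and charged to $j$, and let $L_j$ be the number of reads charged to $j$. Since $A_{t,j}$ depends only on $Y_1,\dots,Y_{t-1}$,

$$
\mathbb E[L_j]=\sum_{t\ge1}\Pr[A_{t,j}]=N\sum_{t\ge1}\Pr[A_{t,j}\text{ and }Y_t=j]. \tag{2}
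$$

The event in the last sum says that $j$ first appears at time $t$, when $1,\dots,j-1$ have all been seen but fewer than $c$ distinct strands of $B$ have. These events are disjoint for different $t$.

Order $B$ by first appearance in the infinite sequence $Y_1,Y_2,\dots$. By symmetry, this order is uniformly random. The union of the events says that $1,\dots,j$ all lie in the first $c$ places, which has probability $p_j$, and that $j$ is the last of them, which has conditional probability $1/j$. Hence $\mathbb E[L_j]=Np_j/j$. Summing over $j\in[d]$ proves the lemma. ∎

This is all the probability that we need. The following identity serves only to rewrite $S$ in the form printed in [2]. The comparison does not use it.

**Claim 1.** For $1\le d\le c\le b$,

$$
S(b,c,d)=H_b-H_{b-c}-\frac1{\binom bd}\left(\sum_{j=0}^{c-d-1}\binom{d-1+j}{d-1}H_{b-(d+j)}-\binom{c-1}{d}H_{b-c}\right).
$$

*Proof.* Sorting the $d$-subsets of $[r]$ by their largest element gives $\sum_{s=d}^{r}\binom{s-1}{d-1}=\binom rd$. The right side is therefore

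$$
H_b-H_{b-c}-\sum_{s=d}^{c}\frac{\binom{s-1}{d-1}}{\binom bd}\,(H_{b-s}-H_{b-c}), \tag{3}
$$

where the term $s=c$ is zero. Both (3) and $S(b,c,d)$ make sense for $0\le c\le b$ and vanish at $c=0$, so it suffices to compare their increments.

When $c<b$ is raised by one, each difference of harmonic numbers in (3) grows by $1/(b-c)$, and any new term is zero. So (3) grows by $(1-p_d)/(b-c)$. By Pascal's rule, the $j$-th term of $S$ grows by

$$
\frac{\binom c{j-1}}{j\binom bj}=\frac{p_{j-1}}{b-j+1}=\frac{p_{j-1}-p_j}{b-c}.
$$

These increments telescope to $(1-p_d)/(b-c)$ as well. ∎

### B. The Local MDS Scheme

**Theorem 1** ([2, Thm. 1]). For $1\le k\le n$ and $m\ge1$,

$$
T_{\max}^{\mathcal C_1}(1)=mn\,S(n,k,k)=mn\,(H_n-H_{n-k}).
$$

*Proof.* Let $B$ consist of the $n$ strands that encode the requested file, and mark any $k$ of them. Strands outside $B$ do not depend on this file, so it is determined exactly when $k$ distinct strands of $B$ have been seen. This is the stopping rule of the $(n,k,k)$ collector. Apply Lemma 1 and then Claim 1, whose bracket vanishes when $d=c$. ∎

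### C. The Global MDS Scheme

**Theorem 2** ([2, Thm. 2]). For $1\le k\le n$ and $m\ge1$,

$$
\begin{aligned}
T_{\max}^{\mathcal C_2}(1)&=mn\,S(mn,mk,k)\\
&=mn(H_{mn}-H_{mn-mk})\\
&\quad-\frac{mn}{\binom{mn}{k}}\left(\sum_{j=0}^{mk-k-1}\binom{k-1+j}{k-1}H_{mn-(k+j)}-\binom{mk-1}{k}H_{mn-mk}\right).
\end{aligned}
$$

*Proof.* Let $B$ be the whole pool, and mark the $k$ systematic strands of the requested file. Every $mk$ columns of the generator matrix are independent. Hence $mk$ distinct strands determine all files, while a smaller set determines no strand outside itself. Decoding therefore follows the stopping rule of the $(mn,mk,k)$ collector. Apply Lemma 1 and Claim 1. ∎

The limits in [2, Cors. 1 and 2] follow at once.

**Corollary 1.** For fixed $m$ and $k$, both $T_{\max}^{\mathcal C_1}(1)$ and $T_{\max}^{\mathcal C_2}(1)$ equal $mk+O(1/n)$ as $n\to\infty$.

*Proof.* In either scheme, the term $mn\,p_j/j$ equals $mk$ for $j=1$ and is $O(n^{1-j})$ for $2\le j\le k$. ∎

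## IV. Comparisons and Evaluations

The case $m=2$ of the next inequality is [2, Lemma 2].

**Theorem 3.** For $1\le k\le n$ and $m\ge1$,

$$
T_{\max}^{\mathcal C_1}(1)\le T_{\max}^{\mathcal C_2}(1),
$$

with equality if and only if $m=1$, $k=1$, or $k=n$.

*Proof.* We compare $S(n,k,k)$ with $S(mn,mk,k)$ factor by factor. All factors are positive, and for $0\le i<k$,

$$
\frac{mk-i}{mn-i}-\frac{k-i}{n-i}=\frac{i\,(m-1)(n-k)}{(mn-i)(n-i)}\ge0 .
$$

This proves the inequality. If $m=1$, $k=1$, or $k=n$, all these differences vanish. Otherwise the difference at $i=1$ is positive, so the inequality is strict in the term $j=2$. ∎

For the parameters $n=35$, $k=20$, $m=2$ simulated in [2], the two expectations are about $58.00$ and $58.65$, in agreement with [2, Table I].

**Remark 1** (Unequal files, cf. [4]). Suppose a pool of $N$ strands encodes $K=RN$ information strands, and a file consists of $k_1=Rn_1$ of them, where $n_1\le N$ is an integer. By Lemma 1, the expectation for this file is $N\,S(n_1,k_1,k_1)$ if it has its own $[n_1,k_1]$ MDS code. Under a systematic $[N,K]$ MDS code it is $N\,S(N,K,k_1)$. The first is again at most the second, because the factor

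$$
\frac{Rb-i}{b-i}=R-\frac{i(1-R)}{b-i}
$$

is nondecreasing in $b$ for $b>i$.

## V. Random Access Expectation for Multiple Files

Under the global scheme, a larger request changes only the number of marked strands.

**Theorem 4** ([2, Thm. 6]). For $1\le k\le n$ and $1\le a\le m$,

$$
\begin{aligned}
T_{\max}^{\mathcal C_2}(a)&=mn\,S(mn,mk,ak)\\
&=mn(H_{mn}-H_{mn-mk})\\
&\quad-\frac{mn}{\binom{mn}{ak}}\left(\sum_{j=0}^{mk-ak-1}\binom{ak-1+j}{ak-1}H_{mn-(ak+j)}-\binom{mk-1}{ak}H_{mn-mk}\right).
\end{aligned}
$$

*Proof.* Mark the $ak$ systematic strands of the requested files. As in the proof of Theorem 2, decoding follows the stopping rule of the $(mn,mk,ak)$ collector. Apply Lemma 1 and Claim 1. ∎

## VI. Conclusion and Future Work

For uniform noiseless reads, one charging argument gives the single-file expectation of the local MDS scheme and the expectation of the global systematic MDS scheme for any number of files. It reduces the single-file comparison to an inequality between two fractions.

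The comparison concerns expectations and requests for one file. For $a=m$ the order is reversed, since every code needs at least $mk$ distinct strands and the global scheme needs no more. Natural next questions are which scheme is better for $1<a<m$, and whether a similar charging rule gives a short formula for partial MDS codes.
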